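# Causal Architecture and Worst-Case Loss of Finite-State Approximations to Discrete-Time Renewal Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic discrete-time renewal process has infinitely many causal states, so a predictor with finitely many must lose accuracy. We determine how much, in relative entropy rate, when the interevent distribution is known and has finite mean. An optimal $k$-state unifilar model can always be found among the ε-machines of eventually Δ-Poisson or bounded-count processes. It loses at most $2/(k+1)$ bits per symbol, with equality only for the process with one event every $k+1$ steps. Order-$k$ Markov models lose $(1+o(1))\log_2 k/k$ in the worst case. For large $k$, nonunifilar $k$-state models have a strictly smaller worst-case loss than unifilar ones, and $k$-dimensional quantum models have a strictly smaller one still. Neither class then improves on $2/(k+1)$ by more than a factor of $3.77$. Their exact constants remain open.

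## I. Introduction

Renewal processes describe events whose spacings are independent and identically distributed. Marzen and Crutchfield [1] found their minimal predictive models, the ε-machines. Typically the machine must count every step since the last event, and its statistical complexity $C_\mu$ and the excess entropy $\mathbf E$ can both be infinite. The machine is finite only when the counts are bounded or the process is *eventually Δ-Poisson*.

Here we ask how far these machines can be shrunk if some error is tolerated. Earlier answers depend on the process. Order-$L$ Markov models lose $O(\mathbf E/L)$ bits per symbol [2], which says nothing when $\mathbf E$ is infinite. Coarse-graining mixed states gives bounds for processes with finite hidden Markov generators [3]. Reference [3] leaves infinitary processes open and suggests one-step log loss as the appropriate distortion for them. Lower bounds for unifilar models have been obtained by merging causal states [4] and by quantizing predictions [5]. Approximate quantum models of renewal processes have been tested on examples [4,6], and there are process-dependent fidelity bounds for quantum truncation [7]. Related work limits the precision of finite-state clocks [8–10], or treats an unknown interevent distribution with unlimited memory [11,12].

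We know of no earlier sharp memory–loss bound that is uniform over renewal processes. For processes of finite mean, we establish the following.

- The eventually Δ-Poisson machines, which arise in Ref. [1] as exceptions, are the optimal finite unifilar approximations to every renewal process.
- Their worst-case loss is exactly $2/(k+1)$ bits per symbol, for every number of states $k$.
- No hidden Markov or quantum model improves the order $1/k$, although for large $k$ each enlargement of the model class strictly improves the constant.

Readers who want only the bounds will find them in Table I. Section II fixes the models and the loss. Section III treats unifilar models, and Sec. IV treats nonunifilar and quantum ones. Section V lists what remains open. Proofs are in the appendices.

## II. Background

We use $\log$ for the binary logarithm and $\ln$ for the natural one.

### A. Renewal Processes

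A realization is a concatenation of words $0^{N_i}1$, where the *counts* $N_i\ge0$ are i.i.d. with distribution $F$. Write $w(n)=\sum_{m\ge n}F(m)$ and $\mu=\mathbb E N$. We assume $\mu<\infty$ throughout. The count since the last event has stationary distribution $w(n)/(\mu+1)$, and the entropy rate is $h_\mu=H[N]/(\mu+1)$ [1].

The process is *eventually Δ-Poisson* if
$$F(n+\Delta)=\lambda F(n)\quad\text{for all }n\ge\tilde n .$$
Unlike Ref. [1], we allow $\lambda=0$, which covers bounded counts, and we do not require $\tilde n$ and $\Delta$ to be minimal.

Such a process is generated by a counter with states $0,\dots,\tilde n+\Delta-1$. State $n$ emits a $1$ with probability $F(n)/w(n)$, and the counter then resets to $0$. On a $0$ the counter advances, except that the last state wraps around to $\tilde n$.

### B. Models with Finite Memory

A model $M$ assigns probabilities $P_M$ to binary words by a time-independent rule. We compare three nested classes.

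- **Class H** consists of $k$-state hidden Markov models (HMMs). Here $P_M(x_1\cdots x_L)=\alpha T^{(x_1)}\cdots T^{(x_L)}\mathbf 1$, where $\alpha$ is a probability vector, the $T^{(x)}$ are nonnegative, and $T^{(0)}+T^{(1)}$ is stochastic.
- **Class U** consists of the unifilar HMMs, in which the current state and emitted symbol determine the next state. We start them in a definite state. Appendix A shows that a random start does not help.
- **Class Q** consists of quantum models on $\mathbb C^k$. Here $P_M(x_1\cdots x_L)=\operatorname{tr}\mathcal E_{x_L}\cdots\mathcal E_{x_1}(\rho)$, where $\rho$ is a density matrix, the $\mathcal E_x$ are completely positive, and $\mathcal E_0+\mathcal E_1$ preserves trace. HMMs are the diagonal case.

### C. Predictive Loss

Start the process just after an event. The *loss* of $M$ is the relative entropy per symbol,
$$d(F,M)=\liminf_{m\to\infty}\frac{1}{m(\mu+1)}\,\mathbb E\log\frac{F(N_1)\cdots F(N_m)}{P_M(0^{N_1}1\cdots0^{N_m}1)} .$$
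For a model that resets at each event, this is its stationary one-step log loss minus $h_\mu$. We do not assume that models reset.

For $\mathrm X\in\{\mathrm U,\mathrm H,\mathrm Q\}$, let $d_k^{\mathrm X}(F)$ be the infimum of the loss over models of size $k$ in class X. The worst-case loss is
$$W_k^{\mathrm X}=\sup_F d_k^{\mathrm X}(F).$$
Thus the model may depend on $F$ in any way.

Call $G(n)=P_M(0^n1)$ the model's *first-count law*. Its total mass may be less than one. Write $D(F\|G)=\sum_nF(n)\log[F(n)/G(n)]$.

**Lemma 1.** *In each class, $(\mu+1)\,d_k^{\mathrm X}(F)=\inf_G D(F\|G)$, where $G$ ranges over the first-count laws of that class.*

We will often use the entropy of a geometric variable of mean $y$:
$$g(y)=(1+y)\log(1+y)-y\log y=\min_{0\le\lambda<1}\,[-\log(1-\lambda)-y\log\lambda].$$
This function is increasing and concave, with $g(0)=0$ and $g(1)=2$. It satisfies $\log(1+y)\le g(y)\le\log[e(1+y)]$. Also $g(y)\le1+y$, with equality only at $y=1$.

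## III. Causal Architecture of Optimal Approximations

An example shows what is at stake. Suppose every count equals $2k-1$. A $k$-state counter that stops at its last state sees $k$ zeros there before each event, and so loses $g(k)>\log k$ bits per event. A counter that runs modulo $k$ visits the critical state only twice per event and loses two bits.

To generalize this, choose $1\le\Delta\le k$ and set $\tilde n=k-\Delta$. On the event $N\ge\tilde n$, split the count into quotient and remainder, as in a Golomb code [13]:
$$N=\tilde n+J\Delta+R,\qquad 0\le R<\Delta .$$
All statistics of $J$ and $R$ are conditional on $N\ge\tilde n$. Define
$$\Lambda_\Delta(F)=w(\tilde n)\,\bigl(g(\mathbb EJ)-H[J|R]\bigr),$$
with $\Lambda_\Delta=0$ if $w(\tilde n)=0$.

**Theorem 1.** *For every $F$ of finite mean and every $k\ge1$,*
$$d_k^{\mathrm U}(F)=\frac{1}{\mu+1}\min_{1\le\Delta\le k}\Lambda_\Delta(F).$$
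*For a minimizing $\Delta$, the optimum is attained by the eventually Δ-Poisson process with $G(n)=F(n)$ for $n<\tilde n$ and*
$$G(\tilde n+j\Delta+r)=w(\tilde n)\Pr(R=r)(1-\lambda)\lambda^j,\qquad\lambda=\frac{\mathbb EJ}{1+\mathbb EJ}.$$

Only $k$ topologies therefore need to be compared. The main result evaluates the worst case.

**Theorem 2.** *For every $F$ of finite mean and every $k\ge1$,*
$$d_k^{\mathrm U}(F)\le\frac{2}{k+1}.$$
*Equality holds if and only if $F(k)=1$.*

The proof spends half the states on exact counting and half on a cycle. Only long intervals are then penalized, by about one bit for every $k/2$ symbols they contain. In particular, for $0<\varepsilon\le1$, every finite-mean renewal process is within $\varepsilon$ bits per symbol of one with $C_\mu<\log(2/\varepsilon)$. This holds even when its own $C_\mu$ and $\mathbf E$ are infinite.

Fixing the mean gives the full trade-off for the loss per event.

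**Theorem 3.** *For each $x>0$,*
$$\lim_{k\to\infty}\ \sup_{F:\,\mu=xk}(\mu+1)\,d_k^{\mathrm U}(F)=\begin{cases}2x,&x\le1,\\ g(x),&x\ge1.\end{cases}$$

Cycles longer than one are essential to these bounds.

**Corollary 1.** *The worst-case loss of the best order-$L$ Markov model is $(1+o(1))\log L/L$. The same holds for the best counter with $L+1$ states and $\Delta=1$.*

| Model class | Worst-case loss (bits per symbol) |
|---|---|
| Order-$k$ Markov | $(1+o(1))\log k/k$ |
| $k$-state unifilar | exactly $2/(k+1)$ |
| $k$-state HMM | between $[(1+10^{-7})\log e-o(1)]/k$ and $[1.976+o(1)]/k$ |
| $k$-dimensional quantum | between $[0.530-o(1)]/k$ and $[\log e+o(1)]/k$ |

*Table I. Worst cases over renewal processes of finite mean. Here $\log e\approx1.443$, and $o(1)$ refers to $k\to\infty$.*

## IV. Nonunifilar HMMs and Quantum Models

For a particular process, giving up unifilarity can remove the loss entirely. The Simple Nonunifilar Source has a two-state HMM but is not eventually Δ-Poisson [1]. Hence $d_2^{\mathrm H}=0$, while Theorem 1 gives $d_k^{\mathrm U}>0$ for every $k$. In the worst case the gain is much smaller.

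**Theorem 4.**
$$(1+10^{-7})\log e\le\liminf_{k\to\infty}kW_k^{\mathrm H}\le\limsup_{k\to\infty}kW_k^{\mathrm H}\le\tfrac32+\tfrac3{10}\log3<1.976 .$$

The upper bound uses a two-cycle version of the multicyclic clocks of Refs. [8,9]. The lower bound uses an HMM's inability to time two different counts well at once.

**Lemma 2.** *The first-count law of every $k$-state HMM satisfies*
$$G(k)+\tfrac1{270}\sqrt{G(5k)}\le 1/e .$$

The threshold $1/e$ is the one suggested by the numerical study of Vieira and Budroni [9]. A bound on $G(k)$ alone would give the constant $\log e$ in Theorem 4. The second term gives the strict excess. We have not optimized this tiny margin, but its sign matters, because quantum models achieve $\log e$.

**Theorem 5.**
$$\frac{\log e}{e}\le\liminf_{k\to\infty}kW_k^{\mathrm Q}\le\limsup_{k\to\infty}kW_k^{\mathrm Q}\le\log e .$$
*The upper bound needs only pure memory states and one Kraus operator per symbol.*

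As in Elliott's scheme [6], our quantum models take the amplitude of the interevent distribution from a finite-dimensional shift-invariant space. The new ingredients are one space that serves every $F$, and random phases that control the loss.

Together, Theorems 2, 4 and 5 show that for all sufficiently large $k$,
$$\frac{W_k^{\mathrm U}}{3.77}<W_k^{\mathrm Q}<W_k^{\mathrm H}<W_k^{\mathrm U}=\frac2{k+1}.$$

The hard processes above depend on $k$. Fixing the process improves the rate, but by an arbitrarily small amount.

**Corollary 2.** *For each fixed $F$ of finite mean, $k\,d_k^{\mathrm U}(F)\to0$. Conversely, for every sequence $\varepsilon_k\to0$ there is a single $F$ of finite mean with $k\,d_k^{\mathrm Q}(F)\ge\varepsilon_k$ for infinitely many $k$.*

## V. Conclusions

The finite architectures classified in Ref. [1] also solve the lossy problem for unifilar models. The best approximation keeps the count modulo a period, which can be far more valuable than keeping a finite window of the past. Inference restricted to eventually Poisson topologies, as in the experiment of Ref. [3], can therefore give up a logarithmic factor in worst-case approximation error.

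We have not determined the limits of $kW_k^{\mathrm H}$ and $kW_k^{\mathrm Q}$, or shown that they exist. The sharp constant is also open when memory is measured by state entropy rather than by the number of states.

## Appendix A: Causal Architecture

**Proof of Lemma 1.** Conditioning a model on a word changes only its initial state and keeps it in its class. The conditional probability it gives the $i$th interval is therefore $G_i(N_i)$, where $G_i$ is a first-count law determined by $N_1,\dots,N_{i-1}$. Since $N_i$ is independent of those counts, each interval contributes at least $\inf_GD(F\|G)$ in expectation. If the model gives probability zero to a possible word, the loss is infinite.

Conversely, modify any model so that it returns to its initial state after each $1$. It stays in its class, and its loss becomes $D(F\|G)/(\mu+1)$. ∎

*Remark.* A unifilar machine with a random start obeys the same lower bound. Let $D^*=\min_tD(F\|G_t)$, where $G_t$ is its first-count law from state $t$. From any definite start, the counts that begin in state $t$ are i.i.d. with law $F$. By the strong law, the log-likelihood ratio per interval has lower limit at least $D^*$ almost surely. A mixture's likelihood is at most the largest of its $k$ components, so the same holds for a random start. The log-likelihood ratio falls below $-u$ with probability at most $2^{-u}$, so its negative part has bounded mean. Fatou's lemma now gives the bound in expectation.

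**Proof of Theorem 1.** Follow the $0$-transitions from the initial state, treating a missing transition as a self-loop of probability zero. The path enters a cycle of some length $\Delta$ within $\tilde n=k-\Delta$ steps. Hence $G(n+\Delta)=\lambda G(n)$ for $n\ge\tilde n$, where $\lambda$ is the probability of completing the cycle. If $\lambda=1$, then $G$ vanishes for $n\ge\tilde n$ and we may replace $\lambda$ by $0$. So assume $\lambda<1$.

Let $S=N$ if $N<\tilde n$, and $S=\tilde n+R$ otherwise. Put $c(s)=G(s)$ for $s<\tilde n$, and $c(s)=G(s)/(1-\lambda)$ for $\tilde n\le s<k$. Then $\sum_sc(s)\le1$, and
$$\begin{aligned}D(F\|G)&=-H[N]-\mathbb E\log c(S)+w(\tilde n)\bigl[-\log(1-\lambda)-\mathbb EJ\,\log\lambda\bigr]\\&\ge-H[N]+H[S]+w(\tilde n)\,g(\mathbb EJ).\end{aligned}$$
Since $H[N]-H[S]=w(\tilde n)H[J|R]$, the last expression is $\Lambda_\Delta$.

Equality holds when $c$ is the law of $S$ and $\lambda=\mathbb EJ/(1+\mathbb EJ)$. This is the stated $G$, and the counter of Sec. II A generates it with $k$ states. Lemma 1 completes the proof. ∎

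**Proof of Theorem 2.** From $g(y)\le1+y$ and $H[J|R]\ge0$, we have
$$\Lambda_\Delta\le\mathbb E\,c_\Delta(N),\qquad c_\Delta(n)=\begin{cases}0,&n<k-\Delta,\\1,&k-\Delta\le n<k,\\2+\lfloor(n-k)/\Delta\rfloor,&n\ge k.\end{cases}\tag{A1}$$
Let $a=\lfloor(k+1)/2\rfloor$ and $b=\lceil(k+1)/2\rceil$. Then $a+b=k+1$ and $1\le a\le b\le k$. We claim that
$$a\,c_a(n)+b\,c_b(n)\le2(n+1).\tag{A2}$$
There are four cases.

1. If $n+1<a$, the left side is $0$.
2. If $a\le n+1<b$, then $n+1=a$ and the left side is $b\le2a$.
3. If $b\le n+1\le k$, the left side is $a+b\le2b\le2(n+1)$.
4. If $n\ge k$, the left side is at most $2(a+b)+2(n-k)=2(n+1)$.

Averaging over $N$ gives
$$\min_\Delta\Lambda_\Delta\le\frac{a\Lambda_a+b\Lambda_b}{k+1}\le\frac{2(\mu+1)}{k+1},$$
which is the upper bound.

If $F(k)=1$, then $J=1$ for every $\Delta$. So every $\Lambda_\Delta$ equals $2$, and equality holds.

Conversely, equality forces (A1) to be tight for $\Delta=b$, and (A2) to be tight on the support of $F$. Case 1 is never tight. Cases 2 and 3 can be tight only at $n=k-b$, and case 4 only if $b$ divides $n-k$. Thus, for $\Delta=b$, we have $w(\tilde n)=1$ and $R=0$. Tightness in (A1) then gives $H[J]=0$ and $\mathbb EJ=1$. Hence $N=k$ almost surely. ∎

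**Proof of Theorem 3.** Theorem 2 bounds the loss per event by $2(xk+1)/(k+1)$, which tends to $2x$. Taking $\Delta=k$ gives $\mathbb EJ\le x$, and so the bound $g(x)$.

For the lower bound, let $j=\lfloor x\rfloor$ and let $t$ be the least prime above $k$. The prime number theorem gives $t/k\to1$. Put $y=(x-j)k/t$ and
$$F(jk)=1-y,\qquad F(jk+t)=y .$$
Then $\mu=xk$ and $j+y\to x$. The two counts have different remainders whenever $2\le\Delta\le k$. A count $n\ge k$ has quotient $J=1+\lfloor(n-k)/\Delta\rfloor\ge\lfloor n/k\rfloor$.

Suppose $j\ge1$, so that $w(\tilde n)=1$. If $y=0$ or $\Delta\ge2$, then $H[J|R]=0$ and $\Lambda_\Delta\ge g(j+y)$. If $y>0$, then $\Lambda_1\ge g((x-j)k)-1\to\infty$.

Suppose $j=0$ and $k\ge2$. If $\Delta<k$, only the count $t$ reaches the cycle, and $\Lambda_\Delta\ge y\,g(1)=2y$. If $\Delta=k$, then $\Lambda_k\ge g(y)\ge2y$ by concavity. ∎

**Proof of Corollary 1.** The counter with $\tilde n=L$ and $\Delta=1$ is an order-$L$ Markov model. It has zero loss if $w(L)=0$. Otherwise put $y=\mathbb EJ$, so that $\mu+1\ge w(L)(L+1+y)$. The loss is then at most
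$$\frac{g(y)}{L+1+y}\le\frac{\log[e(L+1+y)]}{L+1+y}\le\frac{\log[e(L+1)]}{L+1}.$$

For the lower bound, let every count equal $L+y$ with $y=\lceil L/\log L\rceil$. In each period, the context $0^L$ is followed $y$ times by a $0$ and once by a $1$. Any order-$L$ model therefore loses at least $g(y)/(L+y+1)=(1-o(1))\log L/L$. ∎

## Appendix B: Nonunifilar HMMs

**Proof of Lemma 2.** Write $A=T^{(0)}$, so that $G(n)=\alpha A^n(\mathbf 1-A\mathbf 1)$. By continuity we may assume that every row sum of $A$ is below one. In this proof, $N$ denotes the model's own first count. It is the length of a walk $v_0,\dots,v_N$ that starts from $\alpha$, moves according to $A$, and stops with the remaining probability.

*Step 1: Conditioning on the loop-erased path.* We use the standard loop decomposition [14, Ch. 9]. Put $\gamma_0=v_0$, and let $\gamma_{i+1}$ be the state following the last visit to $\gamma_i$. This produces a self-avoiding path $\gamma=(\gamma_0,\dots,\gamma_\ell)$ with $\ell\le k-1$.

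Let $U_i$ be the set of states other than $\gamma_0,\dots,\gamma_{i-1}$. Walks with a given $\gamma$ correspond bijectively to choices, for each $i$, of a closed walk at $\gamma_i$ within $U_i$. By Cramer's rule, these closed walks have generating function
$$\frac{\det(I-zA_{U_{i+1}})}{\det(I-zA_{U_i})},$$
where $A_U$ is the principal submatrix on $U$. The product over $i$ telescopes. Using $-\ln\det(I-zA)=\sum_nz^n\operatorname{tr}A^n/n$, we obtain
$$\mathbb E[z^N|\gamma]=z^\ell\exp\sum_{n\ge1}\nu(n)(z^n-1),\qquad n\,\nu(n)=\operatorname{tr}A^n-\operatorname{tr}(A_{U_{\ell+1}})^n .$$

Here $n\nu(n)=\sum_va_n(v)$, where $a_n(v)\ge0$ is the weight of the closed $n$-step walks at $v$ that meet $\gamma$. So, given $\gamma$, the variable $N-\ell$ is a sum of a Poisson number of i.i.d. positive jumps. Their mean number is $\theta=\sum_n\nu(n)<\infty$, and their law is $\nu/\theta$.

Put $j=k-\ell\ge1$. Concatenating walks gives $a_{2j}(v)\ge a_j(v)^2$. Cauchy–Schwarz over the $k$ states then gives
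$$\nu(2j)\ge\frac{j\,\nu(j)^2}{2k}.\tag{B1}$$

*Step 2: A stability estimate.* Let $\eta_\gamma=e^{-1}-\Pr(N=k|\gamma)$. We claim that
$$\Pr(N\ge2k|\gamma)+j/k\le270\,\eta_\gamma .\tag{B2}$$
The left side is at most $2$, so we may assume $\eta_\gamma<0.01$. In particular, $\theta>0$.

Put $\delta=1-\nu(j)/\theta$, and let $S_m$ be the sum of $m$ jumps. The $S_m$ increase strictly and $\Pr(S_1=j)=1-\delta$, so $\sum_{m\ge2}\Pr(S_m=j)\le\delta$. A Poisson variable takes a given value $m\ge2$ with probability at most $m^me^{-m}/m!\le2e^{-2}$. Therefore
$$\eta_\gamma\ge(1-\delta)(e^{-1}-\theta e^{-\theta})+\delta\,(e^{-1}-2e^{-2}).$$
Both terms are nonnegative, and $e^{-1}-2e^{-2}>0.097$. Hence $\delta\le\eta_\gamma/0.097<1/2$. It follows that $e^{-1}-\theta e^{-\theta}<0.02$, which forces $1/2\le\theta\le2$.

Since $\nu(2j)\le\theta\delta$, Eq. (B1) gives
$$\theta j/k\le\frac{2\delta}{(1-\delta)^2}\le8\delta,\qquad\text{and so}\qquad j/k\le16\delta .$$
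If $N\ge2k$, then either some jump differs from $j$, or the jumps equal to $j$ total more than $k$. The first event has probability at most $\theta\delta\le2\delta$. By Markov's inequality, the second has probability at most $\theta j/k\le8\delta$. The left side of (B2) is thus at most $26\delta\le270\eta_\gamma$.

*Step 3: The longer count.* Let $q=\Pr(N\ge2k)$, and let $u$ be the expected fraction of states never visited. At most $j$ states are unvisited, so averaging (B2) gives
$$q+u\le270\,[e^{-1}-G(k)].\tag{B3}$$

Write $\Pr_v$ for the walk started at $v$. The strong Markov property gives $\Pr(v\text{ visited})\Pr_v(N\ge2k)\le q$. Hence $\Pr_v(N\ge2k)\le q+\Pr(v\text{ unvisited})$, and
$$\sum_v{\Pr}_v(N\ge2k)\le k(q+u).$$
For each $s$ with $2k\le s<3k$,
$$G(5k)=\sum_v\Pr(N\ge s,\,v_s=v)\,{\Pr}_v(N=5k-s)\le q\sum_v{\Pr}_v(N=5k-s).$$
Summing over these $k$ values of $s$ gives $G(5k)\le q(q+u)\le(q+u)^2$. With (B3), this proves the lemma. ∎

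**Proof of Theorem 4, lower bound.** Let $p=e^{-5}/40000>1.6\times10^{-7}$, and take $F(k)=1-p$ and $F(5k)=p$. Put $y=\sqrt{G(5k)}$. Lemma 2 gives $G(k)\le e^{-1}(1-ey/270)\le e^{-1-y/100}$. Thus
$$\frac{D(F\|G)}{\log e}\ge(1-p)\Bigl[\ln(1-p)+1+\frac y{100}\Bigr]+p\ln\frac p{y^2}.$$
The right side is smallest at $y=200p/(1-p)$, where it equals
$$1+p+(1+p)\ln(1-p)-p\ln(40000p)\ge1+5p-2p^2 .$$
Since $\mu=(1+4p)k$, Lemma 1 gives
$$\liminf_{k\to\infty}kW_k^{\mathrm H}\ge\frac{1+5p-2p^2}{1+4p}\log e>(1+10^{-7})\log e .\qquad∎$$

**Proof of Theorem 4, upper bound.** Because $W_k^{\mathrm H}$ is nonincreasing, it suffices to treat $k=6m$.

Consider a countdown on states $0,\dots,k-1$. State $0$ emits a $1$. Each state $i>0$ emits a $0$ and moves to $i-1$, with two exceptions: the states $i=2m$ and $i=4m$ instead jump to $i+2m-1$ with probability $1/3$. Each jump adds $2m$ to the count.

Assign a starting state $i(n)$ to each count $n$.

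- For $n<4m$, take $i(n)=n$. The model then produces $n$ with probability $1$ if $n<2m$, and $2/3$ otherwise.
- For $n=4m+2mj+r$ with $j\ge0$ and $0\le r<2m$, take $i(n)=4m+r$. The probability is then $(j+1)3^{-j}(4/9)$.

Write these probabilities as $2^{-c(n)}$, and let $\alpha$ be the law of $i(N)$. Then $G(n)\ge F(n)2^{-c(n)}$, so $D(F\|G)\le\mathbb E\,c(N)$.

Compare this model with the counters having $\Delta=4m$ and $\Delta=3m$, whose costs are given in (A1). With $x=n/k$ and $\xi=\log(3/2)$, the costs have the following upper bounds.

| Range of $x$ | $c_{4m}$ | $c_{3m}$ | $c$ |
|---|---|---|---|
| $[0,1/3)$ | $0$ | $0$ | $0$ |
| $[1/3,1/2)$ | $1$ | $0$ | $\xi$ |
| $[1/2,2/3)$ | $1$ | $1$ | $\xi$ |
| $[2/3,1)$ | $1$ | $1$ | $2\xi$ |
| $[1,\infty)$ | $2+\frac32(x-1)$ | $2+2(x-1)$ | $3\xi+3(x-1)\log3$ |

Put $\kappa=1.8+0.3\xi=1.5+0.3\log3$. Each row satisfies
$$0.6\,c_{4m}+0.3\,c_{3m}+0.1\,c\le\kappa x .$$
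One of the three models therefore has $D(F\|G)\le\kappa\mu/k$, and Lemma 1 gives $W_k^{\mathrm H}\le\kappa/k$. ∎

## Appendix C: Quantum Models

**Proof of Theorem 5, lower bound.** We use the usual dimension bound on distinguishing quantum states, in the manner of Ref. [15]. Let $\rho_t=\mathcal E_0^t(\rho)\le I$. Let $M_s=(\mathcal E_0^*)^s\mathcal E_1^*(I)\ge0$ be the effect for a first count of $s$, so that $\sum_sM_s\le I$. For $0\le t\le n$, we have $G(n)=\operatorname{tr}(\rho_tM_{n-t})\le\operatorname{tr}M_{n-t}$. Summing over $t$ gives
$$G(n)\le\frac k{n+1}.\tag{C1}$$
Taking $F(n)=1$ with $n+1=\lceil ek\rceil$ yields $W_k^{\mathrm Q}\ge(\log e)/\lceil ek\rceil$. ∎

For the upper bound, call a subspace $V\subset\ell^2(\mathbb Z_{\ge0})$ *invariant* if it is closed under the shift $(v_0,v_1,\dots)\mapsto(v_1,v_2,\dots)$. Let $\Pi_V$ be the orthogonal projection onto $V$, let $e_n$ be the $n$th basis vector, and put $\beta_V(n)=\|\Pi_Ve_n\|^2$.

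**Lemma 3.** *If $V$ is invariant and $\dim V\le k$, then $(\mu+1)\,d_k^{\mathrm Q}(F)\le-\mathbb E\log\beta_V(N)$.*

*Proof.* Assume that the right side is finite. Given a unit vector $f\in V$, use $V$ as the memory space and $f$ as the initial state. Let the Kraus operator $K_0$ be the shift, and let $K_1v=v_0f$. Since $\|K_0v\|^2+\|K_1v\|^2=\|v\|^2$, this is a quantum model. Its first-count law is $G(n)=|f_n|^2$.

Choose independent uniform phases $\zeta_n$, and set
$$\psi=\sum_{n:F(n)>0}\zeta_n\sqrt{F(n)/\beta_V(n)}\ \Pi_Ve_n .$$
The series converges in mean square, and $\mathbb E_\zeta\|\psi\|^2=1$. Hence $\mathbb E_\zeta\log\|\psi\|^2\le0$.

If $F(n)>0$, then $\psi_n$ is $\zeta_n\sqrt{F(n)\beta_V(n)}$ plus a term independent of $\zeta_n$. Jensen's formula states that $\mathbb E_\zeta\log|c\zeta+z|=\log\max(|c|,|z|)$. Therefore
$$\mathbb E_\zeta\log|\psi_n|^2\ge\log[F(n)\beta_V(n)].$$
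In particular, $\psi\ne0$ almost surely.

With $f=\psi/\|\psi\|$, we get $\mathbb E_\zeta[-\log G(n)]\le-\log[F(n)\beta_V(n)]$. The terms $-\log G(n)$ are nonnegative, so we may sum against $F$ and exchange sum and expectation. This gives $\mathbb E_\zeta D(F\|G)\le-\mathbb E\log\beta_V(N)$. Some choice of phases does at least as well as the average. ∎

**Lemma 4.** *There are invariant spaces $V_K$ with $\dim V_K\le K$ such that $\sup_n|\beta_{V_K}(n)-e^{-n/K}|\to0$ as $K\to\infty$.*

*Proof.* Identify $\ell^2$ with the Hardy space $H^2$ through Taylor coefficients. Consider a finite Blaschke product
$$B(z)=\prod_{i=1}^d\frac{z-z_i}{1-\bar z_iz}=\sum_jB_jz^j,\qquad|z_i|<1 .$$
The space $V(B)=(BH^2)^\perp$ is invariant and has dimension $d$, and the functions $z^jB$ form an orthonormal basis of $BH^2$ [16]. Let $Y_B$ take the value $j$ with probability $|B_j|^2$. Then
$$\beta_{V(B)}(n)=1-\sum_{j\le n}|B_j|^2=\Pr(Y_B>n).\tag{C2}$$

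Write $B(e^{i\omega})=e^{i\varphi(\omega)}$. Then $\varphi'(\omega)=\sum_i\mathcal P(z_i,\omega)$, where $\mathcal P(z,\omega)=(1-|z|^2)/|e^{i\omega}-z|^2$ is the Poisson kernel. Parseval's identity and dominated convergence give, as $m\to\infty$,
$$\mathbb E\,e^{isY_{B^m}/m}=\int_0^{2\pi}e^{im[\varphi(\omega+s/m)-\varphi(\omega)]}\frac{d\omega}{2\pi}\longrightarrow\int_0^{2\pi}e^{is\varphi'(\omega)}\frac{d\omega}{2\pi}.$$
Take $m=\lfloor K/d\rfloor$, so that $B^m$ has degree at most $K$. Then $Y_{B^m}/K$ converges in law to $\varphi'(\Omega)/d$, where $\Omega$ is uniform on $(0,2\pi)$.

Now let $h(\omega)=-\ln(\omega/2\pi)$, so that $h(\Omega)$ is exponential with mean one. As $r\uparrow1$, the Poisson integral
$$\int_0^{2\pi}\mathcal P(re^{i\vartheta},\omega)\,h(\vartheta)\,\frac{d\vartheta}{2\pi}$$
tends to $h$ in $L^1$. For fixed $r$, this integral is a uniform limit of averages $d^{-1}\sum_l\mathcal P(re^{i\vartheta_l},\omega)$, with the $\vartheta_l$ placed at the quantiles of the probability measure $h\,d\vartheta/2\pi$. Thus $\varphi'/d$ can be made arbitrarily close to $h$ in $L^1$.

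A diagonal argument now gives Blaschke products $B^{(K)}$ of degree at most $K$ for which $Y_{B^{(K)}}/K$ converges in law to a mean-one exponential. The limiting distribution function is continuous, so the distribution functions converge uniformly. By (C2), the spaces $V_K=V(B^{(K)})$ have the required property. ∎

**Proof of Theorem 5, upper bound.** Lemma 4 gives an additive approximation, which is not enough at very short or very long counts. We repair both ranges with a few extra dimensions.

Fix $0<\varepsilon<1$, and put
$$K=\Bigl\lfloor\frac{k-2}{1+2\varepsilon}\Bigr\rfloor,\qquad\Delta=\lceil\varepsilon K\rceil,\qquad\lambda=e^{-\varepsilon/2},\qquad x_1=-2\ln(1-\lambda).$$
Let $V'$ consist of the sequences supported on $n<\Delta$. Let $V''$ consist of those with $v_{n+\Delta}=\sqrt\lambda\,v_n$ for all $n$. Both spaces are invariant and have dimension $\Delta$. So $V=V_K+V'+V''$ is invariant and has dimension at most $k$. Moreover, $\beta_V$ is at least the $\beta$ of each summand.

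There are three ranges of counts.

- For $n<\varepsilon K$, we have $\beta_{V'}(n)=1$.
- For $n\ge x_1K$, we have $\beta_{V''}(n)=(1-\lambda)\lambda^{\lfloor n/\Delta\rfloor}\ge(1-\lambda)e^{-n/(2K)}\ge e^{-n/K}$.
- For $\varepsilon K\le n\le x_1K$ and large $K$, Lemma 4 gives $\beta_{V_K}(n)\ge e^{-(1+\varepsilon)n/K}$. This uses the fact that $e^{-x}-e^{-(1+\varepsilon)x}$ has a positive minimum on $[\varepsilon,x_1]$.

Thus, for large $k$, we have $-\ln\beta_V(n)\le(1+\varepsilon)n/K$ for every $n$. Lemma 3 gives $W_k^{\mathrm Q}\le(1+\varepsilon)(\log e)/K$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Corollary 2.** The left side of (A2) vanishes for $n+1<k/2$. Hence
$$(k+1)(\mu+1)\,d_k^{\mathrm U}(F)\le2\,\mathbb E[N+1;\ N+1\ge k/2]\longrightarrow0 .$$

For the converse, choose positive integers $k_i$ with $k_{i+1}\ge5k_i$ and $\varepsilon_{k_i}\le4^{-i}$. For $i\ge1$, put $n_i=5k_i$ and $F(n_i)=2^{-i}/k_i$. Place the remaining mass at $0$. Then $\mu=5$.

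Fix $i\ge3$ and a quantum model of dimension $k_i$ with finite loss. Condition both the process and the model on the count exceeding $n_{i-1}$. The process then gives $n_i$ probability at least $9/10$, because successive atoms shrink by a factor of at least ten. The conditioned model is again a $k_i$-dimensional model, so by (C1) it gives $n_i$ probability at most $k_i/(n_i-n_{i-1})\le1/4$.

By data processing, the conditional relative entropy is at least $0.9\log(0.9/0.25)+0.1\log(0.1/0.75)>1$. The chain rule then gives $D(F\|G)\ge F(n_i)$. By Lemma 1,
$$k_i\,d_{k_i}^{\mathrm Q}(F)\ge2^{-i}/6\ge4^{-i}\ge\varepsilon_{k_i}.\qquad∎$$
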